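# Universal Curricula for Worst-Case Compositional Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional reinforcement learning trains one policy per subtask and asks these policies to work on every sequence of subtasks. There are exponentially many sequences, and the usual remedy is to train against an adversary. We show that a short, fixed list of tasks can take the adversary's place. We assume that there are $m$ subtasks, that policies carry no memory between subtasks, and that each hand-off draws the next state from a mixture of $d$ fixed distributions. The state space, dynamics and policies are otherwise arbitrary. For fixed $d,m,\varepsilon$, we construct in time polynomial in $N$ a list of $(\log N)^{O(md^3)}$ tasks. In every such environment and for every choice of policies, the list contains a task whose failure probability is at least $1-\varepsilon$ times the largest over all tasks of length at most $N$. An analogous list approximates the worst-case discounted objective. We also prove that the exponent $md^3$ is optimal up to a constant factor, when $d$ and $m$ exceed an absolute constant and $N$ is large. This lower bound applies to every fixed task distribution, and to every adaptive search that observes only failures.

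## 1 Introduction

Reinforcement learning (RL) can be applied to long tasks by splitting them into subtasks and training an *option* for each (Sutton et al., 1999; Ivanov et al., 2021). With $m$ options an agent can attempt $m^N$ tasks of length $N$. However, one option may leave the system in a state from which a later option fails, and the effect may appear only after a long and particular sequence. This raises a basic question: *on which tasks must options perform well in order to perform well on all tasks?*

Jothimurugan et al. (2023) formalized the goal as maximizing the return on the worst sequence of subtasks. Their algorithms optimize a lower bound on this objective, given by a game in which an adversary watches the state while choosing subtasks. The bound can be very loose (Section 2), and their experiments estimate the worst sequence by tree search.

We show that the worst sequence can be replaced by the worst member of a short list that is chosen *before the environment or the options are known*. The structural assumption is that hand-offs between subtasks pass through at most $d$ modes, which may be hidden. We need no mixing condition, no lower bound on transition probabilities, and no restriction on how options are represented.

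For fixed $d$ and $m$, our contributions are:

- (i) a polynomial-time construction of $(\log N)^{O(md^3)}$ tasks that capture the worst-case failure probability to any fixed *relative* precision, and a similar construction for the discounted objective;
- (ii) a fixed linear formula that approximates the failure probability of every task from those of polylogarithmically many tasks;
- (iii) a matching lower bound of $(\log N)^{\Omega(md^3)}$, for $d,m$ above an absolute constant and large $N$, which also applies to adaptive search with pass/fail feedback.

In that regime, these results determine how well average-case performance can control worst-case performance. The best environment-independent task distribution loses a factor $(\log N)^{\Theta(md^3)}$. Drawing subtasks i.i.d. loses a factor $\Omega(N^{d-1})$.

**Motivating example.** Consider a racing car with one option per type of track segment, and a tire with $d$ temperature levels. Each left turn raises the temperature with probability $1/N$, and any other segment cools the tire completely. Exceeding the top level causes a crash. A track of $N$ left turns causes a crash with constant probability, but a uniformly random track does so with probability at most $N^{1-d}$. Adding the all-left track to the training set repairs this example. For another car, the dangerous track might consist of nested repetitions whose counts depend on unknown physical constants. Our list covers all such cars at once.

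## 2 Problem Formulation

We use the model of Jothimurugan et al. (2023). A *multi-task MDP* has a measurable state space $S$, a transition kernel $P(\cdot\mid s,a)$, an initial distribution, and a set $\Sigma$ of $m$ subtasks. Each subtask $\sigma$ has a reward function $R_\sigma$ with values in $[0,1]$, an exit set $F_\sigma$, and a jump kernel $T_\sigma$. When the system reaches $s\in F_\sigma$, it jumps to a state drawn from $T_\sigma(\cdot\mid s)$ and the next subtask begins. Every subtask takes at least one step.

A *library* $\Pi=\{\pi_\sigma\}$ contains one option per subtask. Options may be randomized and may use partial observations. They may also use memory, provided it is cleared at each hand-off.

The MDP has *width at most $d$* if there are distributions $\mu_1,\dots,\mu_d$ on $S$ and measurable probability vectors $\psi(\sigma,s)\in\mathbb R^d$ such that

$$T_\sigma(\cdot\mid s)=\sum_{j=1}^d\psi_j(\sigma,s)\,\mu_j .$$

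We call the index $j$ a *mode*. An MDP whose jumps land in a set of $d$ states has width at most $d$, however large the rest of its state space is.

Every task begins with a fixed subtask $\sigma_0$, which we omit from the notation. For a finite task $w\in\Sigma^*$, let $\mathrm{Fail}(w)$ be the probability that one of its subtasks is never completed. Crashes and time-outs can be modelled in this way. For an infinite task $\tau$, let $J_\tau(\Pi)$ be the expected return with discount factor $\gamma$. Put $H=1/(1-\gamma)$. The robust objective is

$$J(\Pi)=\inf_\tau J_\tau(\Pi).$$

A *curriculum* is a distribution $\mathcal D$ on $\Sigma^{\le N}$. Its *price* is the least $\Lambda$ such that

$$\max_{|w|\le N}\mathrm{Fail}(w)\le \Lambda\cdot\mathbb E_{w\sim\mathcal D}\,\mathrm{Fail}(w)$$

for every MDP of width at most $d$ and every library. Any training method that achieves average failure probability $\alpha$ on $\mathcal D$ then achieves worst-case failure probability at most $\Lambda\alpha$.

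**The game can be far from the objective.** Take entry states $1$, $2$ and *safe*, and two one-step subtasks $1,2$. Subtask $\sigma$ started in state $\sigma$ earns $0$ and hands over to a uniformly random state in $\{1,2\}$, which is visible at its exit. In all other cases it earns $1$ and hands over to *safe*. Start in state $1$ with $\sigma_0=1$. An adversary that watches the state holds the return to $0$, whereas every fixed task has return at least $H-2$.

## 3 Reduction to a Fixed Set of Tasks

Throughout, $C$, $C_0$ and $c$ denote positive absolute constants, and $\log$ has base $2$. All proofs are in Appendix A.

**Theorem 3.1.** *Let $N\ge\max(d,4)$, and let $1/\varepsilon\ge2$ be an integer. There is a set $\mathcal W\subseteq\Sigma^{\le N}$, depending only on $d,m,N,\varepsilon$, with*

$$|\mathcal W|\le (dm\,\varepsilon^{-1}\log N)^{Cmd^3},$$

*such that for every multi-task MDP of width at most $d$ and every library,*

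$$\max_{w\in\mathcal W}\mathrm{Fail}(w)\ \ge\ (1-\varepsilon)\max_{|w|\le N}\mathrm{Fail}(w).$$

*Algorithm 1 computes $\mathcal W$ in time $(N/\varepsilon)^{Cmd^3}$.*

There is no additive error, so the theorem applies to arbitrarily rare failures. With $\varepsilon=1/2$, the uniform distribution on $\mathcal W$ has price at most $2|\mathcal W|$.

The guarantee holds for all libraries simultaneously, including libraries trained on $\mathcal W$. It relies on the reuse of options: an unrestricted task-conditioned policy could succeed on $\mathcal W$ and fail everywhere else.

**Theorem 3.2.** *Let $H\ge4$ and let $\varepsilon$ be as above. There is a set $\mathcal W$ of at most $(dm\,\varepsilon^{-1}\log H)^{Cmd^3}$ infinite tasks, depending only on $d,m,\gamma,\varepsilon$, with the following property. Put $J_{\mathcal W}(\Pi)=\min_{\tau\in\mathcal W}J_\tau(\Pi)$. For every multi-task MDP of width at most $d$ and every library,*

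$$0\le J_{\mathcal W}(\Pi)-J(\Pi)\le\varepsilon\,\bigl(H-J(\Pi)\bigr).$$

Consequently, a maximizer of $J_{\mathcal W}$ over *any* class of libraries is within $\varepsilon H$ of the best value of $J$ in that class. Its shortfall $H-J$ is also within a factor $1/(1-\varepsilon)$ of the smallest in the class.

### 3.1 Predicting Every Task

A list of similar size approximately determines the performance on each individual task.

**Theorem 3.3.** *Let $N\ge4$ and $0<\delta\le1/2$. There are $q\le(dm\log(N/\delta))^{Cmd^3}$ tasks $w^1,\dots,w^q\in\Sigma^{\le N}$ and functions $\lambda_j:\Sigma^{\le N}\to[-1,1]$ such that, for every multi-task MDP of width at most $d$, every library and every $w\in\Sigma^{\le N}$,*

$$\Bigl|\mathrm{Fail}(w)-\sum_{j=1}^q\lambda_j(w)\,\mathrm{Fail}(w^j)\Bigr|\le\delta .$$

By Hoeffding's inequality, $O(q^3\delta^{-2}\log(2q/\alpha))$ pass/fail rollouts estimate every $\mathrm{Fail}(w^j)$ within $\delta/q$, with probability $1-\alpha$. These rollouts therefore evaluate a given library on all tasks of length at most $N$, with error at most $2\delta$.

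### 3.2 Low-Rank Dynamics

Bounded width can be replaced by a linear-algebraic condition.

**Proposition 3.4.** *Theorems 3.1–3.3 hold with $d=mr^2+mr+r+1$ for all multi-task MDPs in which the measures $T_\sigma(\cdot\mid s)$ span a space of dimension at most $r$. They also hold, with $r=mr_0$, for arbitrary jumps if the measures $P(\cdot\mid s,a)$ span a space of dimension at most $r_0$.*

## 4 Constructing the Curriculum

A *chain* of size $D$ consists of a probability row vector $x$ and a stochastic $D\times D$ matrix $Q_\sigma$ for each subtask. Its *score* on a word $w$ of length $n$ is

$$g(w)=xQ_{w_1}\cdots Q_{w_n}e_D,$$

the probability of ending in state $D$. Algorithm 1 finds a nearly worst task for every chain on a fine grid. It then discards almost all of these tasks.

**Algorithm 1** (input $d,m,N,\varepsilon$).

1. Set $D=d+2$, $\ \delta_0=\bigl(\frac{\varepsilon}{2N(d+1)}\bigr)^d$, $\ \delta=\varepsilon\delta_0/16$ and $G=\lceil D(N+1)/\delta\rceil$.
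2. List all chains of size $D$ whose entries are multiples of $1/G$.
3. For each listed chain, with score $g$, find $w_g\in\Sigma^{\le N}$ with $g(w_g)\ge\max_{|w|\le N}g(w)-\delta$.
4. Say that a word $w$ *covers* $g$ if $g(w)\ge(1-\varepsilon/4)g(w_g)-\delta$.
5. Among the words from step 3, repeatedly select one that covers the most uncovered chains. Return the selected words once all chains are covered.

The grid has polynomially many chains, and we must show that polylogarithmically many words cover it. A bound on the Fourier coefficients of branching programs implies that scores are close to low-degree polynomials in the transition probabilities, on each of polylogarithmically many regions. Hence all scores lie near one low-dimensional space of functions of the task. Interpolation points for this space, and for powers of the approximating polynomials, give the cover.

Relative precision needs a further idea. We rescale the environment by the value function of an adversary that sees the mode. This turns an arbitrarily rare failure into one of probability at least $\delta_0$, while nearly preserving the ratios between tasks.

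## 5 Lower Bounds

We first quantify the motivating example.

**Theorem 5.1.** *Let $m\ge2$ and $N\ge\max(d,2)$. Every curriculum that draws $N$ subtasks i.i.d. has price at least $N^{d-1}/(e\,d^d)$.*

The next theorem limits all curricula.

**Theorem 5.2.** *Let $d,m\ge C_0$, and let $N$ be sufficiently large in terms of $d$ and $m$. There is a finite family of finite multi-task MDPs of width at most $d$, with a common library, such that:*

*(a) in each member, some task of length at most $N$ fails with probability at least $1/64$;*

*(b) every finite task, of any length, has failure probability at most $(\log N)^{-cmd^3}$ on average over the family.*

The environment has about $md^2$ transition probabilities, and we hide about $d\log\log N$ secret bits in each. Using only $d$ modes, the environment checks that the task encodes all of these secrets. Otherwise it is very unlikely to fail.

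**Corollary 5.3.** *Fix $d,m\ge C_0$ and $\varepsilon$ as in Theorem 3.1. For sufficiently large $N$, each of the following lies between $(\log N)^{cmd^3}$ and $(\log N)^{Cmd^3}$:*

1. *the least price of a curriculum;*
2. *the least size of a set with the guarantee of Theorem 3.1;*
3. *the number of rollouts that an adaptive algorithm with pass/fail feedback needs in order to observe a failure with probability $1/2$, for every width-$d$ MDP and library with $\max_{|w|\le N}\mathrm{Fail}(w)\ge1/64$.*

*The same bounds, with $H$ in place of $N$, hold for the least size of a set with the guarantee of Theorem 3.2.*

In the worst case, then, a search guided only by failures improves on the fixed list by at most a constant factor in the exponent.

## 6 Related Work

**Robust and compositional RL.** The closest work is that of Jothimurugan et al. (2023), who introduced the objective $J$ and proved convergence to the solution of its game relaxation in finite MDPs. Environment design (Dennis et al., 2020) and adversarial evaluation (Uesato et al., 2019) search for tasks that are hard for a particular agent. Our tasks depend on neither the agent nor the environment.

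**Long horizons and low rank.** Wang et al. (2020) discretize the set of tabular MDPs to obtain a net of optimal policies, whose size is polynomial in the horizon for fixed numbers of states and actions. Steps 2 and 3 of Algorithm 1 follow that idea, and on their own they give a list of polynomial size. Dann et al. (2021) learn a stationary policy in a rank-$d$ MDP with $H^{O(d)}$ dependence on the horizon. Their problem does not involve a worst-case task sequence.

**Automata and testing.** Complete test suites are classical for deterministic automata of bounded size (Vasilevskii, 1973; Chow, 1978). In that setting, short words suffice. For a fixed library, finding the worst task is a blind MDP problem, and with unbounded length its value cannot be approximated by any algorithm (Madani et al., 2003). Chatterjee et al. (2024) recover approximability of long-run values under an ergodicity condition. We bound the horizon and assume no ergodicity.

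**Techniques.** The limited sensitivity of small-width computation to a coin's bias was established by Brody and Verbin (2010) and Steinberger (2013). We use its strengthening by Chattopadhyay et al. (2018). Choosing points by maximizing a determinant is the idea behind Fekete points and barycentric spanners (Awerbuch and Kleinberg, 2004). Sharpening such bounds by taking powers appears in Bloom et al. (2012) and Barvinok (2014). Our rescaling is a Doob transform. The lower bound draws on monotone amplification (Ajtai and Ben-Or, 1984; Valiant, 1984) and on repeated weak equality tests (Freivalds, 1981; Condon and Lipton, 1989). To our knowledge, the universal lists and the matching exponent are new.

## 7 Conclusions

When hand-offs have bounded width, worst-case compositional generalization reduces to performance on a fixed set of polylogarithmically many tasks. The best exponent has order $md^3$.

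The results are asymptotic in the horizon, and the lists are too large for direct use at practical values of $d$ and $m$. Theorem 5.2 shows that a substantially smaller exponent requires more assumptions or richer feedback. We do not treat the optimization of $J_{\mathcal W}$, nor hand-offs of unbounded rank, such as a coordinate change in a deterministic continuous system.

## Appendix A. Proofs

### A.1 Definitions

A *system* of size $d$ consists of a row vector $x\in\mathbb R^d_{\ge0}$, substochastic $d\times d$ matrices $K_\sigma$, and column vectors $a_\sigma\ge0$. Its *loss* on a finite or infinite word is

$$f(w)=\sum_{t=1}^{|w|}xK_{w_1}\cdots K_{w_{t-1}}a_{w_t}. \tag{1}$$

We write $f_n^*=\max_{|w|\le n}f(w)$, and similarly $g_n^*$ for the score of a chain.

An MDP of width at most $d$ and a library define two systems. Run $\pi_\sigma$ from $\mu_i$. Let $t_\sigma\ge1$ be its duration and $s$ its exit state. Put

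$$K_\sigma(i,j)=\mathbb E\bigl[\gamma^{t_\sigma}\mathbf 1(t_\sigma<\infty)\,\psi_j(\sigma,s)\bigr],$$

and define $x$ in the same way from the initial subtask.

- Let $a_\sigma(i)=\mathbb E\sum_{t<t_\sigma}\gamma^t(1-R_\sigma(s_t,a_t))$. Then $H-J_\tau=b+f(\tau)$, and the rows of $K_\sigma$ sum to at most $\gamma$.
- Alternatively, replace $\gamma$ by $1$ and let $a_\sigma(i)=\Pr(t_\sigma=\infty)$. Then $\mathrm{Fail}(w)=b+f(w)$.

Both identities follow by conditioning on the successive modes. In each, $b\ge0$ is the contribution of $\sigma_0$ and does not depend on the task. Adding $b$ to all losses preserves a relative guarantee, so it suffices to prove Theorems 3.1 and 3.2 for $f$.

An *ordered branching program* of width $D$ and length $n$ starts in a fixed state of $[D]$. On reading $y_t\in\{\pm1\}$, it applies a map $[D]\to[D]$ that depends on $t$ and $y_t$. Its output $B(y)\in\{0,1\}$ is a function of the final state. Write $B(y)=\sum_{I\subseteq[n]}\widehat B(I)\prod_{t\in I}y_t$. We use the following published result.

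**Fourier growth theorem** (Chattopadhyay et al., 2018). *There is an absolute constant $C_1\ge1$ such that every such program with $n\ge2$ satisfies, for all $k\ge1$,*

$$\sum_{|I|=k}|\widehat B(I)|\le(C_1\log n)^{Dk}.$$

### A.2 Necessary Lemmas

We begin with the rescaling.

**Lemma A.1.** *Consider a system of size $d$ in which all rows of all $K_\sigma$ sum to at most $\beta<1$. Let $V\ge0$ be the unique solution of*

$$V(i)=\max_\sigma\,\bigl[a_\sigma(i)+(K_\sigma V)(i)\bigr].$$

*Then, for every word $w$,*

$$f(w)\le xV\le\Bigl(\frac{d+1}{1-\beta}\Bigr)^d f_d^* .$$

*If $xV>0$, then $f/(xV)$ is the score of a chain of size $d+2$.*

*Proof.* The equation has a unique solution because its right side is a $\beta$-contraction. Iterating $a_\sigma+K_\sigma V\le V$ gives $f(w)\le xV$.

Let $\sigma(i)$ attain the maximum at $i$. Put $\bar K(i,j)=K_{\sigma(i)}(i,j)$ and $\bar a(i)=a_{\sigma(i)}(i)$. Then $xV=\sum_{n\ge0}x\bar K^n\bar a$ is a sum of weights of walks. Cut a walk at its last visit to its first vertex, and repeat on the remainder. This represents the walk uniquely as a simple path $i_1,\dots,i_k$ with a closed walk attached at each vertex.

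The closed walks at any one vertex have total weight at most $1/(1-\beta)$. The simple path, including the factors $x(i_1)$ and $\bar a(i_k)$, has weight at most $f(\sigma(i_1)\cdots\sigma(i_k))\le f_d^*$. There are at most $(d+1)^d$ simple paths. This proves the upper bound.

Modes with $V(i)=0$ contribute nothing to (1), so we make them isolated absorbing states. Add absorbing states $d+1$ and $d+2$. On the other modes set

$$x'(i)=\frac{x(i)V(i)}{xV},\qquad Q_\sigma(i,j)=\frac{K_\sigma(i,j)V(j)}{V(i)},\qquad Q_\sigma(i,d+2)=\frac{a_\sigma(i)}{V(i)}.$$

Each row sums to at most $1$. Send the remaining mass to $d+1$. The factors $V$ cancel along every path to $d+2$, so the score is $f/(xV)$. ∎

Next we approximate all chains by a few families of polynomials.

**Lemma A.2.** *Let $D\ge2$, $N\ge4$ and $0<\delta\le1/2$. Put $v=mD^2+D$ and $\Delta=\lceil\log(2/\delta)\rceil+1$. There is a set $\mathcal Z$ of size $(D\log(N/\delta))^{O(mD^3)}$, and there are polynomials $P_{Z,w}$ of degree at most $\Delta$ in $v$ variables, with the following property. For every chain of size $D$, some $Z\in\mathcal Z$ and $u\in\mathbb R^v$ satisfy*

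$$|g(w)-P_{Z,w}(u)|\le\delta\quad\text{for all }w\in\Sigma^{\le N}.$$

*Proof.* Put $\Gamma=(C_1\log N)^D$ and $\rho=1/(2D^2\Gamma)$.

*Rounding.* In each row of each $Q_\sigma$, choose a largest entry as the *pivot*. Move all entries below $\delta/(2ND)$ onto the pivot. By coupling, this changes the score of each word in $\Sigma^{\le N}$ by at most $\delta/2$. We keep the names $Q_\sigma$ and $g$ for the modified chain.

Round each remaining nonzero, non-pivot entry down to an integer power of $1+\rho$, and give the excess to the pivot. Call the resulting matrices $Q^0_\sigma$. Let $Z$ record these matrices and the pivot positions. Each non-pivot entry has $O(\rho^{-1}\log(ND/\delta))$ possible values, and there are fewer than $mD^2$ such entries. This gives the bound on $|\mathcal Z|$.

For $e=(i,j)$, let $j^*$ be the pivot of row $i$ of $Q_\sigma$, and put

$$E_{\sigma,e}=Q^0_\sigma(i,j)\,e_i(e_j-e_{j^*})^{\top}.$$

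Then

$$Q_\sigma=Q^0_\sigma+\sum_{e\in[D]^2}z_{\sigma,e}E_{\sigma,e}\qquad\text{with }0\le z_{\sigma,e}\le\rho .$$

The pivot is still a largest entry of its row, so both matrices $Q^0_\sigma\pm E_{\sigma,e}$ are stochastic. The score $g(w)$ is a polynomial in $u=(x,z)$, linear in $x$, whose coefficients depend only on $Z$ and $w$. Let $g_k(w)$ be its part of degree $k$ in $z$.

*Decay of $g_k$.* Fix $w$ of length $n\le N$. Draw $e^1,\dots,e^n$ independently and uniformly from $[D]^2$. Define the multilinear polynomial

$$h(y)=x\prod_{t=1}^n\bigl(Q^0_{w_t}+y_tE_{w_t,e^t}\bigr)\,e_D .$$

By independence, $g(w)$ is the expectation of $h$ at the point $y_t=D^2z_{w_t,e^t}$.

Every stochastic matrix is an average of matrices of maps $[D]\to[D]$. Draw such a map independently for each step and each sign, and draw a start state from $x$. This shows that, for fixed $e^1,\dots,e^n$, the restriction of $h$ to $\{\pm1\}^n$ is an average of branching programs of width $D$. Pad these programs to length $N$. By the Fourier growth theorem, the absolute values of the degree-$k$ coefficients of $h$ sum to at most $\Gamma^k$. Therefore

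$$|g_k(w)|\le(D^2\rho\,\Gamma)^k=2^{-k}\qquad(k\ge1).$$

Let $P_{Z,w}=\sum_{k<\Delta}g_k(w)$. The omitted terms sum to at most $\delta/2$ in absolute value. ∎

**Lemma A.3.** *Let $U$ be a $q$-dimensional space of real functions on a finite set $W$. There are $w^1,\dots,w^q\in W$ and $\lambda_j:W\to[-1,1]$ such that $\phi(w)=\sum_j\lambda_j(w)\phi(w^j)$ for all $\phi\in U$ and $w\in W$.*

*Proof.* Fix a basis $\phi_1,\dots,\phi_q$. Choose the points to maximize $|\det(\phi_i(w^j))|$, and apply Cramer's rule. ∎

**Lemma A.4.** *Let $D,N,\delta$ be as in Lemma A.2, and let $0<\varepsilon\le1/2$. Every nonempty $W\subseteq\Sigma^{\le N}$ has a subset $W'$ of size $(Dm\,\varepsilon^{-1}\log(N/\delta))^{O(mD^3)}$ such that every chain of size $D$ satisfies*

$$\max_{W'}g\ge(1-\varepsilon)\max_Wg-\delta .$$

*Proof.* Apply Lemma A.2 with error $\delta/2$, and fix an integer $k\ge1$. For each $Z$ and each monomial, the coefficient of that monomial in $(P_{Z,w})^k$ is a function of $w\in W$. Let $U_k$ be the span of these functions. It contains $w\mapsto P_{Z,w}(u)^k$ for every $Z$ and $u$. Its dimension is at most $q_k=|\mathcal Z|(2k\Delta)^v$.

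Let $W'$ consist of the points that Lemma A.3 gives for $U_k$, or of any one point if $U_k=\{0\}$. For all $Z$ and $u$,

$$\max_{w\in W}|P_{Z,w}(u)|\le q_k^{1/k}\max_{w\in W'}|P_{Z,w}(u)| .$$

Put $B=\ln|\mathcal Z|+v\ln(2\Delta)+v$ and $k=\lceil(B/\varepsilon)^2\rceil$. Since $\ln k\le\sqrt k$, we have $\ln q_k\le B\sqrt k\le\varepsilon k$. Hence $q_k^{-1/k}\ge1-\varepsilon$. For the $Z$ and $u$ belonging to a given chain, $|P_{Z,w}(u)|$ is within $\delta/2$ of $g(w)$, which gives the inequality. Finally, $k$ is polynomial in $Dm\,\varepsilon^{-1}\log(N/\delta)$, which gives the size bound. ∎

### A.3 Proof of Theorem 3.1

We prove the guarantee for the loss of every system of size $d$. The parameters are those of Algorithm 1.

*Running time.* Step 3 is a dynamic program. For each length, keep one word per occupied cube of side $1/G$, according to the position of $xQ_{w_1}\cdots Q_{w_n}$. Extend the retained words by each letter and prune again. Each pruning moves a vector by at most $D/G$ in $\ell_1$, and stochastic matrices do not increase $\ell_1$ distances. The best retained word is thus optimal within $ND/G\le\delta$.

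There are at most $(G+1)^{mD^2+D}$ listed chains, and $G=(N/\varepsilon)^{O(d)}$. All steps use rational arithmetic and take time polynomial in this count.

*Size.* Apply Lemma A.4, with parameters $\varepsilon/4$ and $\delta$, to the set of words found in step 3. The resulting subset covers every listed chain. Greedy set cover exceeds the size of an optimal cover by a factor of at most $1+(mD^2+D)\ln(G+1)$. Since $\log(N/\delta)=O(d\log(N/\varepsilon))$, the size bound follows.

*Chains.* Let $g$ be the score of any chain of size $D$. Round its initial vector and its rows to probability vectors on the grid, changing each entry by at most $1/G$. The rounded score $\hat g$ is within $(N+1)D/G\le\delta$ of $g$ on $\Sigma^{\le N}$. Since $\hat g$ is covered,

$$\max_{\mathcal W}g\ge(1-\varepsilon/4)\,g_N^*-4\delta .$$

If $g_N^*\ge\delta_0$, the right side is at least $(1-\varepsilon/2)g_N^*$.

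*Systems.* Let $f$ be the loss of a system, and assume $f_N^*>0$. Put $\beta=1-\varepsilon/(2N)$. Let $\tilde f$ be the loss after replacing each $K_\sigma$ by $\beta K_\sigma$. On $\Sigma^{\le N}$ we have $(1-\varepsilon/2)f\le\tilde f\le f$. By Lemma A.1, a positive multiple $g$ of $\tilde f$ is the score of a chain of size $D$, and

$$g_N^*\ge g_d^*\ge\Bigl(\frac{1-\beta}{d+1}\Bigr)^d=\delta_0 .$$

Hence $\max_{\mathcal W}f\ge(1-\varepsilon/2)\tilde f_N^*\ge(1-\varepsilon)f_N^*$. ∎

### A.4 Proof of Theorem 3.2

The rows of $K_\sigma$ now sum to at most $\gamma$, and $\gamma\ge3/4$. Apply Lemma A.1 to the matrices $K_\sigma/\sqrt\gamma$, with $\beta=\sqrt\gamma$. Since $1/(1-\sqrt\gamma)\le2H$, every infinite task satisfies

$$\sum_{t\ge1}\gamma^{-(t-1)/2}\,xK_{\tau_1}\cdots K_{\tau_{t-1}}a_{\tau_t}\le\bigl(2(d+1)H\bigr)^d\gamma^{-d/2}f_d^*\le\bigl(3(d+1)H\bigr)^df_d^* .$$

The terms of (1) with $t>N$ therefore sum to at most $\gamma^{N/2}(3(d+1)H)^df_d^*$. Choose

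$$N=\bigl\lceil2H\bigl(d\ln(3(d+1)H)+\ln(2/\varepsilon)\bigr)\bigr\rceil .$$

Then this tail is at most $(\varepsilon/2)f_d^*$, so $\sup_\tau f(\tau)\le(1+\varepsilon/2)f_N^*$.

Take the set from A.3 for $N$ and $\varepsilon/2$, and extend each word arbitrarily to an infinite task. Extension cannot decrease the loss. Thus

$$\max_{\mathcal W}f\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\,\sup_\tau f(\tau)\ge(1-\varepsilon)\sup_\tau f(\tau).$$

This gives $H-J_{\mathcal W}\ge(1-\varepsilon)(H-J)$. The inequality $J_{\mathcal W}\ge J$ is immediate, and the size bound follows from the choice of $N$. ∎

### A.5 Proof of Theorem 3.3

Adding one absorbing failure state makes $\mathrm{Fail}$ the score of a chain of size $D=d+1$. Apply Lemma A.2 with an error $\delta'$. Then apply Lemma A.3 to the space $U_1$ from the proof of Lemma A.4, with $W=\Sigma^{\le N}$.

Every such score is within $\delta'$ of a member of $U_1$. The interpolation error is therefore at most $(q+1)\delta'$, where $q\le(D\log(N/\delta'))^{O(mD^3)}$.

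Put $L=Dm\log(N/\delta)$ and choose $\log(1/\delta')=L^{C'}$. Then $\log(q+1)=O(C'L^4)$. For a large absolute constant $C'$ we obtain $(q+1)\delta'\le\delta$ and $q\le L^{O(mD^3)}$. ∎

### A.6 Proof of Proposition 3.4

Let $\mathbf K_\sigma(s,\cdot)$ be the subprobability law of the next entry state when $\pi_\sigma$ starts at $s$, discounted as in A.1. Let $\mathbf a_\sigma(s)$ be the corresponding bounded cost.

Under the first hypothesis, the measures $\mathbf K_\sigma(s,\cdot)$ lie in a space of dimension at most $r$. Under the second, each is a mixture of the measures $\int_{F_\sigma}P(ds''\mid s',a)T_\sigma(\cdot\mid s'')$. These span at most $r_0$ dimensions for each $\sigma$, so the same conclusion holds with $r=mr_0$. We construct a finite system with the same loss.

Choose a basis $\nu_j$ of this space and measurable sets $B_j$ with $\nu_i(B_j)=\mathbf 1(i=j)$. Put $\phi_\sigma(s)=(\mathbf K_\sigma(s,B_j))_j$. Let $\nu$ be the probability measure proportional to $\sum_j|\nu_j|$, and let $u$ be the bounded vector of densities $d\nu_j/d\nu$. Then $\mathbf K_\sigma(s,\cdot)$ has density $\phi_\sigma(s)^\top u$. The law after the initial subtask has density $\phi_0^\top u$ for some $\phi_0$.

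Discard the null set on which $u$ lies outside the support of its distribution. A closed half-space of full measure contains that support. Hence all these densities are nonnegative at every remaining point.

The tuple $\bigl(u,\ (u\,\mathbf a_\sigma)_\sigma,\ (u\,\phi_\sigma^\top)_\sigma\bigr)$ has at most $r+mr+mr^2$ coordinates, and its mean lies in the convex hull of its range. By Carathéodory's theorem, some distribution on $d$ points $s_l$, with weights $\omega_l$, has the same mean. Define

$$x(l)=\omega_l\,\phi_0^\top u(s_l),\qquad K_\sigma(k,l)=\omega_l\,\phi_\sigma(s_k)^\top u(s_l),\qquad a_\sigma(k)=\mathbf a_\sigma(s_k).$$

These entries are nonnegative. Because the mean of $u$ is preserved, row $k$ of $K_\sigma$ sums to $\mathbf K_\sigma(s_k,S)$, and $x$ has the original total mass. In both the original process and this system, the $t$-th term of the loss is

$$\phi_0^\top\,\mathbb E_\nu[u\phi_{w_1}^\top]\cdots\mathbb E_\nu[u\phi_{w_{t-1}}^\top]\,\mathbb E_\nu[u\,\mathbf a_{w_t}].$$

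The proofs in A.3–A.5 now apply. ∎

### A.7 Proof of Theorem 5.1

Any substochastic matrices $K_\sigma$, with an initial distribution on modes, can be realized by a finite multi-task MDP. The option $\pi_\sigma$ plays action $\sigma$. From entry state $i$, this action leads to an exit copy of $j$ with probability $K_\sigma(i,j)$, and otherwise to an absorbing crash state. The exit copy of $j$ jumps to $j$. From a separate start state, the initial subtask draws the first mode. It therefore suffices to describe transitions between modes.

Let $\sigma$ be a subtask that the curriculum draws with probability at most $1/2$. Start in mode $1$. Under $\sigma$, the mode advances by one with probability $1/N$, and advancing from mode $d$ is a crash. Every other subtask resets the mode to $1$. Then

$$\mathrm{Fail}(\sigma^N)\ge\binom Nd N^{-d}(1-1/N)^{N-d}\ge\frac1{e\,d^d}.$$

A crash requires $d$ advances within one run of $\sigma$'s. Summing over the time of the first advance and the gaps between advances bounds the average failure probability by

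$$N\cdot N^{-d}\Bigl(\sum_{j\ge1}2^{-j}\Bigr)^{d-1}=N^{1-d}.\qquad∎$$

### A.8 Proof of Theorem 5.2

**Parameters.** Put $h=\lfloor d/C_0\rfloor$. Choose:

- $n_1$, the largest power of $2$ that is at most $h$;
- $n_2$, the largest power of $5$ that is at most $m/4$;
- $n_3$, the largest power of $3$ that is at most $h$.

An *address* is a triple $(i,k,j)\in\mathbb Z_{n_1}\times\mathbb Z_{n_2}\times\mathbb Z_{n_3}$. There are $n=n_1n_2n_3\ge mh^2/120$ addresses. Put

$$M=\max(n_1,n_2,n_3),\qquad q=\lceil\sqrt{\log N}\rceil,\qquad\xi=q^{-hn}.$$

For large $N$ we have $\sqrt\xi\le1/(2h)$ and $n\xi\le1/2$.

**Step 1: many separated thresholds.** Let $I=[\xi,1-\xi]$ and $\ell=6q+1$. For integers $q<i\le2q$, define an increasing bijection of $[0,1]$ by

$$\varphi_i(p)=1-(1-p^\ell)^{t_i},\qquad t_i=\xi^{-3i}.$$

Suppose $\varphi_i(p)\in I$. From $\varphi_i(p)\le t_ip^\ell$ and $1-\varphi_i(p)\le e^{-t_ip^\ell}$, we get $\xi\le t_ip^\ell\le1/\xi$. Thus

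$$\xi^{3i+1}\le p^\ell\le\xi^{3i-1}.$$

The $q$ intervals $\varphi_i^{-1}(I)$ are therefore disjoint, and they lie in $[\xi,\sqrt\xi]\subseteq I$.

For $\iota=(i_1,\dots,i_h)$, put $\Phi_\iota=\varphi_{i_h}\circ\dots\circ\varphi_{i_1}$. By induction on the number of maps, the $q^h$ intervals

$$\Phi_\iota^{-1}(I)=[p_\iota^-,p_\iota^+]$$

are disjoint and lie in $[\xi,\sqrt\xi]$. Their endpoints satisfy $\Phi_\iota(p_\iota^-)=\xi$ and $\Phi_\iota(p_\iota^+)=1-\xi$.

A *secret* $\theta$ assigns one tuple $\iota$ to each address. There are $q^{hn}=1/\xi$ secrets, and our family has one environment for each.

**Step 2: a monotone register.** Consider a register with values in $\{-(2h+1),\dots,2h+1\}$. A *toss* with bias $p$ sends $0$ to $+1$ with probability $p$, and to $-1$ otherwise. It fixes all other values. For each sign $s\in\{+1,-1\}$ there are three *gates*:

- $\mathsf u_s$ moves each value of sign $s$ one step away from $0$, except for the extreme value;
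- $\mathsf v_s$ moves each value of sign $s$ and magnitude at least $2$ one step towards $0$;
- $\mathsf r_s$ sends the value $s$ to $0$.

Gates fix the values not mentioned. A *program* is a sequence of gates and tosses. Its *response* is the probability, as a function of $p$, of ending at a positive value when started at $0$.

Every gate preserves order. If a toss is generated by comparing $p$ with a uniform random number, its result is nondecreasing in both the register value and $p$. Hence **every program has a nondecreasing response**.

Each $\Phi_\iota$ is the response of a program. To see this, say that a program has *level $j$* if it always sends $0$ to $\pm1$ and fixes every value $z$ with $0<|z|\le2h+1-j$. A single toss has level $0$ and response $p$. If $y$ has level $j<2h$ and response $\Phi$, consider

$$\mathsf u_s\,(y\,\mathsf r_s)^{t-1}\,y\,\mathsf v_s .$$

Started at $0$, this program ends at $s$ if $t$ independent runs of $y$ all return $s$, and at $-s$ otherwise. Its response is $\Phi^t$ for $s=+1$, and $1-(1-\Phi)^t$ for $s=-1$.

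It also has level $j+1$. Indeed, let $0<|z|\le2h-j$. If $z$ has sign $s$, it is moved outwards, left alone by $y$ and $\mathsf r_s$, and moved back. If $z$ has the opposite sign, it is fixed by each factor.

Applying this operation $2h$ times produces a program $y_\iota$ with response $\Phi_\iota$. Each application multiplies the length by at most $3t$. The logarithm of the final length is therefore $O_{d,m}(q\log q)$.

**Step 3: syntax.** We use the following *symbols*:

- the six gates, and $\mathsf{open}$, $\mathsf{close}$ and $\#$;
- $[a,z]$ and $[a,z]^+$, for each coordinate $a\in\{1,2,3\}$ and $0\le z<n_a$.

For $a=1,3$, the symbols $[a,z]$ and $[a,z]^+$ are written as $z$ copies of a letter $\mathsf{tick}$, followed by one of four terminator letters that identifies the kind of symbol. Every other symbol is a single letter. This uses $2n_2+14\le m$ letters.

A toss with address $(i,k,j)$ is written $[1,i]\,[2,k]\,[3,j]$. A *test* has the form

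$$\mathsf{open}\ \ \text{program}\ \ \mathsf{close}\ \ [1,\cdot]^+\,[2,\cdot]^+\,[3,\cdot]^+ .$$

Cut any task after each $\#$. The pieces that end in $\#$ are its *trials*. A trial is *well formed* if it consists of one or more tests followed by $\#$. A deterministic automaton with $O(h)$ states can decode symbols and check this syntax. It needs only a tick counter and a constant-size control.

Each symbol $[a,z]$ has input key $z$ and output key $z$ in coordinate $a$. Each symbol $[a,z]^+$ has input key $z$ and output key $z+1\bmod n_a$. In all three coordinates, the start of a trial has output key $0$, and $\#$ has input key $0$. A well-formed trial is *consistent* if, in each coordinate, every output key equals the next input key.

Number the tests of a consistent trial from $0$. Then test $t$ uses only the address

$$(t\bmod n_1,\ t\bmod n_2,\ t\bmod n_3),$$

and the number of tests is a positive multiple of $n$. By the Chinese remainder theorem, every address is assigned a test.

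The *intended trial* for $\theta$ is the consistent trial with $n$ tests that runs $y_{\theta(\alpha)}$ at each address $\alpha$. Let $L_0$ be the largest number of letters in an intended trial. Then $\log L_0=O_{d,m}(q\log q)$. Put

$$\zeta=\xi/L_0,\qquad\lambda=n\xi\,\zeta^{M-1}\le1/2 .$$

**Step 4: the environment for $\theta$.** There is an absorbing mode in which all subtasks succeed. We say that a run *escapes* when it enters this mode. At the start of each trial, the environment chooses uniformly among four roles: a checker for one of the three coordinates, or the tester.

*The checker for coordinate $a$* runs the syntax automaton and escapes if the trial is not well formed. It also keeps a flag, which it uses as follows.

- On an input key $z'$, it escapes with probability $\zeta^{M-z'}$ if the flag is *up*, and with probability $\zeta^{z'}$ if the flag is *down*.
- On an output key $z$, it redraws the flag. The flag is *up* with probability $\zeta^z/2$, *down* with probability $\zeta^{M-z}/2$, and *off* otherwise.

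The input key of a symbol is processed before its output key. Each consecutive pair $(z,z')$ thus triggers an escape independently, with probability

$$\tfrac12\bigl(\zeta^{M+z-z'}+\zeta^{M-z+z'}\bigr).$$

This equals $\zeta^M$ if $z=z'$, and is at least $\zeta^{M-1}/2$ otherwise.

*The tester* is idle outside programs. At $\mathsf{open}$, it draws a uniform sign $b$ and sets its register to $0$. Its position is either a register value or a point of a ring $\mathbb Z_h$, whose origin is identified with register value $0$. Gates act as in Step 2. The other letters act as follows.

- $\mathsf{tick}$ rotates the ring by one.
- $[2,k]$ sends ring point $i<n_1$ to ring point $-j$ with probability $p^{\,b}_{\theta(i,k,j)}$, for each $0\le j<n_3$. These probabilities sum to at most $h\sqrt\xi<1$. The remaining mass goes to register value $-1$.
- The terminator of $[3,j]$ sends the origin to register value $+1$, and all other ring points to register value $-1$.

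Positions not mentioned stay fixed. The word $[1,i][2,k][3,j]$ therefore acts exactly as a toss with bias $p^{\,b}_{\theta(i,k,j)}$.

At $\mathsf{close}$, the test's answer is $+$ if the register is positive, and $-$ otherwise. If the answer differs from $b$, the tester escapes with probability $\zeta^{M-1}$. Unless it escapes, it then becomes idle.

*Crashes* occur only at $\#$, after all checks. In every role, a run that has not escaped crashes with probability $\lambda$, and otherwise starts a new trial.

Each role uses $O(h)$ modes. The total is at most $d$ when $C_0$ is large enough. We realize these transitions as an MDP as in A.7.

Let $\kappa_t$ be the escape probability in trial $t$ of a task $w$, given that the run starts that trial. Then

$$\mathrm{Fail}_\theta(w)=\sum_t\lambda(1-\lambda)^{t-1}\prod_{s\le t}(1-\kappa_s). \tag{2}$$

**Step 5: proof of (a).** In the intended trial, each test answers wrongly with probability $\xi$. The tester escapes with probability at most $n\xi\zeta^{M-1}=\lambda$. Each checker escapes with probability at most $L_0\zeta^M\le\lambda$.

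Repeat this trial $r=\lceil1/\lambda\rceil$ times. We have $1\le r\lambda\le3/2$ and $1-\lambda\ge4^{-\lambda}$. By (2),

$$\mathrm{Fail}_\theta\ge r\lambda(1-\lambda)^{2r}\ge1/64 .$$

The task has length at most $rL_0$, and $\log(rL_0)=O_{d,m}(q\log q)=o(\log N)$. Its length is therefore at most $N$ for large $N$.

**Step 6: proof of (b).** Call a trial *good for $\theta$* if it is consistent and each of its tests answers wrongly with probability less than $1/4$. Otherwise call it *bad for $\theta$*.

A trial is good for at most one secret. To see this, take its test for an address $\alpha$, and let $\Phi$ be the response of that test's program. The function $\Phi$ does not depend on $\theta$. The test answers wrongly with probability

$$\tfrac12\Bigl(1-\Phi(p^+_{\theta(\alpha)})+\Phi(p^-_{\theta(\alpha)})\Bigr).$$

This is below $1/4$ only if $\Phi$ increases by more than $1/2$ across $[p^-_{\theta(\alpha)},p^+_{\theta(\alpha)}]$. Since $\Phi$ is nondecreasing with values in $[0,1]$, this holds for at most one of our disjoint intervals. So a good trial determines $\theta(\alpha)$ for every $\alpha$.

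A bad trial has a syntax error, a key mismatch, or a test that is wrong with probability at least $1/4$. In each case, one of the four roles escapes with probability at least $\zeta^{M-1}/4$. The trial's escape probability is therefore at least $\kappa=\zeta^{M-1}/16$.

Now fix any task $w$. In (2), the $j$-th bad trial contributes at most $\lambda(1-\kappa)^j$. Hence

$$\mathrm{Fail}_\theta(w)\le\frac\lambda\kappa+\sum_{t:\ \text{trial }t\text{ is good for }\theta}\lambda(1-\lambda)^{t-1}.$$

The first term equals $16n\xi$. Summed over all $1/\xi$ secrets, the second terms total at most $1$, because each $t$ occurs for at most one secret. The average failure probability is thus at most

$$17n\xi\le17n(\log N)^{-hn/2}.$$

Since $hn=\Omega(md^3)$, this is at most $(\log N)^{-cmd^3}$ for large $N$. ∎

### A.9 Proof of Corollary 5.3

The upper bounds follow from Theorems 3.1 and 3.2. For item 3, run each task in $\mathcal W$ a constant number of times.

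For the lower bounds, use the family of Theorem 5.2, and let $\alpha=(\log N)^{-cmd^3}$ be the bound in part (b). For any curriculum, some member has average failure probability at most $\alpha$. The price is therefore at least $1/(64\alpha)$. The uniform distribution on a set with the guarantee of Theorem 3.1 has price at most $2|\mathcal W|$, so $|\mathcal W|\ge1/(128\alpha)$.

For item 3, fix the algorithm's random seed. Until it sees a failure, it follows one fixed sequence of tasks. By a union bound, $t$ rollouts reveal a failure with probability at most $t\alpha$, on average over the family and the seed. Hence $t\ge1/(2\alpha)$.

For the discounted objective, take $N=\lfloor H\rfloor$. Give reward $0$ in the crash state and $1$ elsewhere. The quantity $1-J_\tau/H$ is at most the probability of ever crashing. By part (b) and monotone convergence, its average over the family is at most $\alpha$ for every infinite task. In each member, it is at least $\gamma^{N+1}/64\ge1/320$ on any extension of the task from part (a). A set with the guarantee of Theorem 3.2 therefore has at least $1/(640\alpha)$ elements.

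Decreasing $c$ absorbs the numerical factors. ∎
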